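# Fundamental Limits of Holographic MIMO Channels Beyond the Fourier-Series Model: A Gaussian Law and an $L\log^3L$ Correction for Square Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—The outage probability of non-centered non-separable holographic multiple-input multiple-output (MIMO) channels is known for the Fourier plane-wave series, which replaces the stationary fading field by a periodic one. This paper analyzes the field itself. We first prove a central limit theorem (CLT) for the mutual information (MI) of Rician Weichselberger channels with non-orthogonal, overcomplete steering vectors. It requires a coupling profile bounded above and below and one explicit stability condition. We then study two identical square arrays of side $L$ wavelengths with a fixed spacing below half a wavelength. The spectral factor is bounded above and below, and the signal-to-noise ratio (SNR) per mode is proportional to $L^\beta$, $\beta\ge0$. The line-of-sight (LoS) gain is bounded, and for $\beta>0$ it is weaker than the scattering. We show that the MI is asymptotically Gaussian with variance $(\min\{\beta/2,1\}+o(1))\log L$. At $\beta=4$ this is half the Fourier-series value. For smooth scattering and LoS gains, the ergodic MI exceeds the Fourier-series value by $\pi^{-2}(\beta^2+\beta+\frac13+o(1))L\log^3L$ nats. The Fourier-series outage formula therefore fails for large physical arrays, and we give an asymptotically exact replacement.

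## I. Introduction

A holographic MIMO link connects two dense planar arrays that are many wavelengths wide. Its fading is a stationary Gaussian field whose spectral density couples the directions of departure and arrival [2]. Under slow fading, the reliability of the link is governed by the distribution of the MI.

The usual analysis expands the field in a Fourier series over the aperture. This gives a Weichselberger channel [3], that is, a matrix with independent entries and a non-separable variance profile. Zhang, Song and Letaief [1] proved a CLT for its MI, with LoS, and used it to approximate the holographic outage probability.

Two questions separate that theorem from the physical link. First, the MI has order $L^2$ and, at fixed SNR, fluctuations of order one. A model can be accurate to leading order and still misplace the whole outage curve. Second, the CLT holds at fixed SNR, while the effective SNR in the holographic model of [1] contains the product of the two antenna counts and grows like $L^4$. We show that both effects change the answer.

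### A. Existing Works

| | Independent entries (Fourier series) | Exact stationary field |
|---|---|---|
| First-order analysis | [2], [4], [6] | [7] (spectrum, truncation), this work |
| Second-order analysis | [1], [8]–[11] | This work |

**First-order analysis:** The deterministic equivalent for a variance profile with LoS is due to Hachem *et al.* [4]. Prajapati *et al.* [6] studied non-separable scattering within the Fourier model. Zhuang *et al.* [5] obtained the ergodic MI of centered channels with a general covariance at fixed SNR. They require covariance eigenvalues bounded above and away from zero, which fails for dense arrays. Yan *et al.* [7] studied the spectrum of the exact square-aperture operator and the capacity lost by truncating it.

**Second-order analysis:** CLTs at fixed SNR are known for separable correlation [8], [9] and for variance profiles [1], [10], [11].

**Aperture corrections:** A fixed bounded spectral density with a jump produces a boundary term of order $L\log L$ in two dimensions. This is Widom's conjecture, which extends [12] and was proved by Sobolev [13]. For fixed smooth densities the term has order $L$ [14]. Our density is unbounded at grazing incidence, and its jump may grow with $L$.

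### B. Challenges

The exact channel does not in general have independent entries in any pair of bases. Its correlation matrices have both diverging and extremely small eigenvalues. At high SNR the fixed-point equations are nearly unstable. They are stabilized by the weak modes that diffraction creates at the aperture edge, and the Fourier model omits these modes.

### C. Contribution

- Theorem 1 is a CLT for arbitrary steering vectors, LoS matrix and SNR, under assumptions A.1–A.2 below. It contains the CLT of [1] and also justifies centering at the deterministic equivalent.
- Theorem 2 treats square holographic arrays under B.1–B.3. It proves the Gaussian law and finds the leading errors of the Fourier model in the mean and the variance. The error in the mean does not depend, to leading order, on the scattering profile, the LoS or the spacing.
- Proposition 1 gives, under the same assumptions, the outage rate to within $o(1)$ nats.

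### D. Paper Organization

Section II describes the models and Section III states the results. Sections IV and V prove the two theorems, and Section VI concludes. Appendix A contains the determinant asymptotics and Appendix B lists the quoted results.

*Notations:* Logarithms are natural. $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\Phi$ is the standard Gaussian distribution function. The constants $c,K>0$ depend only on the constants in the assumptions and may change from line to line. We write $X\asymp Y$ if $cY\le X\le KY$, in the semidefinite order for matrices.

## II. System Model and Problem Formulation

### A. Non-Separable Channels with General Steering Vectors

Let $H\in\mathbb C^{N\times M}$ be known at the receiver, with the SNR absorbed in $H$. With white Gaussian input and noise, the MI is $C=\log\det(I+HH^H)$. We consider

$$H=A+W,\qquad W=\iint\sqrt{b(k,k')}\;v_k\tilde v_{k'}^H\,X(\mathrm dk,\mathrm dk').\tag{1}$$

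Here $A$ is deterministic and $X$ is circular complex white noise on a product of two finite measure spaces. The vectors $v_k\in\mathbb C^N$ and $\tilde v_{k'}\in\mathbb C^M$ are square integrable, and $R=\int v_kv_k^H\mathrm dk$ and $\tilde R=\int\tilde v_{k'}\tilde v_{k'}^H\mathrm dk'$ are positive definite. The Weichselberger model is the case of two orthogonal bases.

### B. Holographic Channels

Both arrays are $n\times n$ grids with spacing $\Delta<\lambda/2$, where $\lambda$ is the wavelength. Put
$$L=n\Delta/\lambda,\qquad \vartheta=2\pi\Delta/\lambda<\pi,\qquad n_0=\pi L^2 .$$
Let $\mathrm dk$ be normalized Lebesgue measure on the torus $[-\pi,\pi]^2$. Propagating waves fill the disk $\mathcal D=\{|k|<\vartheta\}$, whose measure is $n_0/n^2$. Define

$$w(k)=\frac{\mathbb 1_{\mathcal D}(k)}{\sqrt{1-|k|^2/\vartheta^2}},\qquad e_k=(e^{\mathrm ik\cdot p})_{p\in\{1,\dots,n\}^2},\qquad \mathsf M[a]=\int a(k)\,e_ke_k^H\,\mathrm dk .$$

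**Exact channel.** The stationary field has spectral density proportional to $b(k,k')w(k)w(k')$, where $b$ is the squared spectral factor [2, Theorem 1]. Sampling it at the antennas gives (1) with

$$v_k=\tilde v_k=(\rho/n_0)^{1/4}w(k)^{1/2}e_k,\qquad A=\sqrt\rho\,\mathsf M[w\chi].\tag{2}$$

Here $\rho$ is the SNR per mode and $\chi$ is the LoS gain. For aligned arrays $z$ wavelengths apart, with evanescent waves neglected as in [1], $\chi=\chi_0e^{2\pi\mathrm iz/w}$.

**Fourier-series channel.** Divide the plane into the cells $\frac{2\pi}n(j+[0,1)^2)$, $j\in\mathbb Z^2$. Retain all cells inside $\mathcal D$ and any selection of the other cells that meet $\mathcal D$, the same at both ends. Replace $e_k$ by $n$ times the $j$-th coordinate vector when $k$ lies in the retained cell $j$, and by zero otherwise. Then $\mathsf M[a]$ becomes the diagonal matrix of cell averages of $a$. Now (2) is the model of [2, Theorem 2] and [1], with cell averages as LoS coefficients. We mark its quantities by a superscript $F$.

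### C. Problem Formulation

We seek $P_{\rm out}(r)=\mathbb P(C<r)$ for the exact channel as $L\to\infty$, and its relation to the Fourier-series formula.

## III. Main Results

### A. Asymptotic Distribution of the MI

Bold letters denote objects of dimension $N_*=N+M$. Put

$$\mathbf A=\begin{pmatrix}0&A\\-A^H&0\end{pmatrix},\qquad \mathcal S(\mathbf X)=\begin{pmatrix}\mathbb E\,WX_{22}W^H&0\\0&\mathbb E\,W^HX_{11}W\end{pmatrix},\qquad \mathbf J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$

and define $\mathbf W$ from $W$ as $\mathbf A$ is defined from $A$. By Appendix B, the equation

$$\mathbf T=(\mathbf I+\mathbf A+\mathcal S(\mathbf T))^{-1}\tag{3}$$

has a unique solution with positive definite Hermitian part. Since $\mathbf J\mathbf T^H\mathbf J$ is another such solution, the diagonal blocks $T,\tilde T$ of $\mathbf T$ are Hermitian. Write $\mathbf P=\mathcal S(\mathbf T)=\mathrm{diag}(P,\tilde P)$, and let $\mathcal B(\mathbf U)=\mathcal S(\mathbf T\mathbf U\mathbf T^H)$ act on block-diagonal Hermitian matrices. Define

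$$m=\operatorname{Tr}PT=\operatorname{Tr}\tilde P\tilde T,\qquad \bar C=\log\det(\mathbf I+\mathbf A+\mathbf P)-m,\qquad V=-\log\det(1-\mathcal B).\tag{4}$$

We consider sequences of channels (1) with $N_*\to\infty$ that satisfy the following for fixed $\kappa,\varepsilon>0$.

**A.1:** $1\le b\le\kappa$.

**A.2:** $me^{-V}\ge N_*^{\varepsilon}$.

The number $m\le N$ counts the modes carried by scattering. Lemma 1 relates $me^{-V}$ to the number of modes near the noise level.

We write $X\prec Y$ if $|X|\le Y\log^KN_*$ outside an event whose probability is $O(N_*^{-q})$ for every $q$, uniformly in any indices.

**Theorem 1.** *Under A.1–A.2, there is a variable $\xi\sim\mathcal N(0,V)$ on an extension of the probability space such that*
$$C-\bar C-\xi\prec(e^V/m)^{1/8}.$$
*In particular, $(C-\bar C)/\sqrt V\to\mathcal N(0,1)$ in distribution if $\liminf V>0$.*

### B. Holographic Channels

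Let $L\to\infty$ with the spacing fixed.

**B.1:** $1\le b\le\kappa$, $|\chi|\le\chi_0$ and $\rho=\rho_0L^\beta$, with fixed $\kappa$, $\chi_0$, $\rho_0>0$ and $\beta\ge0$.

**B.2:** Either $\beta=0$ or $\chi_0<1$.

**B.3:** In $\mathcal D$, $|\nabla_kb(k,k')|+|\nabla\chi(k)|\le Kw(k)$ and $|\nabla_{k'}b(k,k')|\le Kw(k')$.

B.3 holds for spectral factors that are continuously differentiable on the closed hemispheres of directions, with LoS at a fixed distance. With a variance profile of order one, the antenna-gain normalization of [1] corresponds to $\beta=4$.

**Theorem 2.** *Under B.1–B.2, the exact channel satisfies the following.*

*(a) $\mathbb EC=\bar C+o(1)$, $\operatorname{Var}C=V+o(1)$, $\liminf V>0$, and $(C-\bar C)/\sqrt V\to\mathcal N(0,1)$ in distribution.*

*(b) $V=(\min\{\beta/2,1\}+o(1))\log L$. In contrast, $V^F=(\beta/2+o(1))\log L$ for $\beta\le4$.*

*(c) If B.3 also holds, then*
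$$\mathbb EC=\bar C^F+\frac{\beta^2+\beta+\frac13}{\pi^2}\,L\log^3L+O(L\log^{5/2}L).$$

The constant $\frac13$ comes from the singularity of $w$ at grazing incidence and is present even at fixed SNR.

**Proposition 1** (Outage probability). *Fix $p\in(0,1)$. Under B.1–B.2,*
$$\sup_r\Big|P_{\rm out}(r)-\Phi\Big(\frac{r-\bar C}{\sqrt V}\Big)\Big|\to0,$$
*and the $p$-outage rate is $r_p=\bar C+\sqrt V\,\Phi^{-1}(p)+o(1)$. Suppose that B.3 also holds. Then the Fourier-series formula $\Phi((r-\bar C^F)/\sqrt{V^F})$ tends to $1$ at $r=r_p$. At the rate where that formula equals $p$, the true outage probability is $O(L^{-q})$ for every $q$.*

### C. Comparison with Existing Works

**1. Weichselberger channels.** For orthogonal bases, (3) is the system of $N+M$ equations in [1], [4], and $\bar C$ is their deterministic equivalent. The identity $\det(I-XY)=\det(I-YX)$ turns $V$ into the variance of [1]. In the setting of [1], $m\asymp N$ and $V=O(1)$, so A.2 holds.

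**2. Necessity of a stability condition.** For a square i.i.d. Rayleigh channel of fixed size, $V\to\infty$ with the SNR while $\operatorname{Var}C$ stays bounded. Hence A.2 cannot simply be dropped.

## IV. Proof of Theorem 1

We reveal $W$ along a Brownian path and remove $\mathbf P$ at the same speed. This is the method of characteristics used for local laws in [16] and for products of resolvents in [17]. Here it must be run to the end of the path, where no useful deterministic resolvent bound remains.

### A. Normalization and Stability

Apply the quadrature theorem of Appendix B to
$$k\mapsto\Big(v_kv_k^H,\ v_kv_k^H\otimes\int b(k,k')\tilde v_{k'}\tilde v_{k'}^H\mathrm dk'\Big).$$
Then apply it in $k'$ to $\tilde v_{k'}\tilde v_{k'}^H$ together with the finitely many functions $b(k,k')\tilde v_{k'}\tilde v_{k'}^H$ that remain. The integrals become sums over $O(N_*^6)$ nonzero vectors, and $R$, $\tilde R$ and the law of $W$ are unchanged. Union bounds over the indices are therefore harmless.

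Let $\delta=\operatorname{Tr}RT$, $\tilde\delta=\operatorname{Tr}\tilde R\tilde T$ and $m_0=\delta\tilde\delta\in[m/\kappa,m]$. Put $\mathbf Z=\mathrm{diag}(\tilde\delta R,\delta\tilde R)^{-1}$. Multiply $\mathbf A,\mathbf W,\mathbf P$ on both sides by $\mathbf Z^{1/2}$, multiply $\mathbf T$ on both sides by $\mathbf Z^{-1/2}$, and keep the same names. This changes $\mathcal B$ by a similarity.

Let $k$ now run over both index sets. Let $\mathbf v_k$ be $R^{-1/2}v_k$ or $\tilde R^{-1/2}\tilde v_k$, padded with zeros. Extend $b$ symmetrically, with value zero for two indices on the same side. Put $\mathbf D_k=\sum_{k'}b(k,k')\mathbf v_{k'}\mathbf v_{k'}^H$, and let $\mathbf I_1,\mathbf I_2$ be the two block projections. Then

$$\mathbf T=(\mathbf Z+\mathbf P+\mathbf A)^{-1},\quad \sum_k\mathbf v_k\mathbf v_k^H=\mathbf I,\quad \operatorname{Tr}\mathbf I_a\mathbf T=m_0,\quad \mathbf I\le\mathbf P\le\kappa\mathbf I,\quad 0\le\mathbf D_k\le\kappa\mathbf I,$$

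$$\mathcal S(\mathbf X)=\frac1{m_0}\sum_k\operatorname{Tr}(\mathbf D_k\mathbf X)\,\mathbf v_k\mathbf v_k^H=\frac1{m_0}\sum_k(\mathbf v_k^H\mathbf X\mathbf v_k)\,\mathbf D_k,\tag{5}$$

$$\mathbb E|\operatorname{Tr}\mathbf X\mathbf W|^2=\frac1{m_0}\sum_k\mathbf v_k^H\mathbf X\mathbf D_k\mathbf X^H\mathbf v_k\le\frac\kappa{m_0}\|\mathbf X\|_F^2 .\tag{6}$$

Suppose that $\mathbf G^{-1}$ is the sum of a block-diagonal $\mathbf X>0$ and an off-diagonal skew-Hermitian matrix. Then

$$\mathbf G^H=\mathbf J\mathbf G\mathbf J,\qquad \mathbf G\mathbf X\mathbf G^H=\tfrac12(\mathbf G+\mathbf G^H),\tag{7}$$

and the last matrix is the block-diagonal part of $\mathbf G$. In particular, $\mathcal B(\mathbf P+\mathbf Z)=\mathbf P$.

Give block-diagonal Hermitian matrices the norm $\|\mathbf U\|_*=\|\mathbf P^{-1/2}\mathbf U\mathbf P^{-1/2}\|\asymp\|\mathbf U\|$. A positivity-preserving map $\mathcal L$ has operator norm $\|\mathcal L\mathbf P\|_*$. Since $\mathcal B\mathbf Z>0$, we get $\|\mathcal B\|_*<1$, so $V$ is finite. For such $\mathcal L$, (5) and (7) give

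$$\operatorname{Tr}(\mathcal L\mathcal B)=\frac1{m_0}\sum_k\mathbf v_k^H\mathbf T\mathcal L(\mathbf D_k)\mathbf T^H\mathbf v_k\in\big[0,\,2\kappa\|\mathcal L\|_*\big].\tag{8}$$

Define $\nu=\operatorname{Tr}\mathbf P\mathbf T\mathbf Z\mathbf T^H$ and $\alpha=m^{-1}\min\{\operatorname{Tr}(PT)^2,\operatorname{Tr}(\tilde P\tilde T)^2\}$. In the original coordinates $\nu=\operatorname{Tr}\mathbf P\mathbf T\mathbf T^H$, and $\alpha$ has the same form.

**Lemma 1.** *Under A.1, $c\alpha\nu/m\le e^{-V}\le K\nu/m$ and $V\ge c\alpha^2$. Moreover, $\|(1-t\mathcal B)^{-1}\|_*\le Ke^V$ for $t\in[0,1]$.*

*Proof.* Splitting $b=1+(b-1)$ in (1) gives $\mathcal B=\mathcal B_0+\mathcal B_1$, where
$$\mathcal B_0\mathbf U=\sum_{a=1}^2\phi_a(\mathbf U)\mathbf I_a,\qquad \phi_a(\mathbf U)=m_0^{-1}\operatorname{Tr}\mathbf I_{3-a}\mathbf T\mathbf U\mathbf T^H.$$
Since $b-1\le(1-1/\kappa)b$, we have $\|\mathcal B_1\|_*\le1-1/\kappa$. Thus $\mathcal Q=(1-\mathcal B_1)^{-1}$ preserves positivity and has norm at most $\kappa$. The bound in (8) also holds for $\mathcal B_1$, so the logarithmic series gives $e^{-2\kappa^2}\le\det(1-\mathcal B_1)\le1$. As $\mathcal B_0$ has rank at most two,
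$$e^{-V}=\det(1-\mathcal B_1)\det(I-\Theta),\qquad \Theta_{aa'}=\phi_a(\mathcal Q\mathbf I_{a'})\ge\phi_a(\mathbf I_{a'})\ge0.$$
In particular, $\Theta_{12},\Theta_{21}\ge c\alpha$.

By (7), $\phi_a(\mathbf P+\mathbf Z)=1$ and $\mathcal B_1(\mathbf P+\mathbf Z)=\mathbf P-\mathbf I$. Hence $\mathcal Q(\mathbf I+\mathbf Z)=\mathbf P+\mathbf Z$, and row $a$ of $\Theta$ sums to $1-\psi_a$, where $\psi_a=\phi_a(\mathcal Q\mathbf Z)>0$. Also, $\mathcal Q\mathbf Z=\mathbf Z+\mathcal Q\mathcal B_1\mathbf Z$ and $\|\mathcal B_1\mathbf Z\|\le\kappa\max_a\phi_a(\mathbf Z)$. Therefore
$$\psi_1+\psi_2\asymp\phi_1(\mathbf Z)+\phi_2(\mathbf Z)\asymp\nu/m.$$
The first two claims now follow from
$$\det(I-\Theta)=\psi_1\psi_2+\psi_1\Theta_{21}+\psi_2\Theta_{12}\le\min\{\psi_1+\psi_2,\ 1-\Theta_{12}\Theta_{21}\}.$$
The entries of $(I-\Theta)^{-1}$ lie in $[0,e^V]$, so the Woodbury formula gives the last claim for $t=1$. The case $t<1$ follows by positivity. ∎

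### B. Step 1: The Flow and Its Drift

Let $\mathbf W_t$ be a Brownian motion with $\mathbf W_1=\mathbf W$. Write $\tau=\tau_t=1-t$ and
$$\mathbf G=\mathbf G_t=(\mathbf Z+\tau\mathbf P+\mathbf A+\mathbf W_t)^{-1},\qquad \mathbf U=\mathcal S(\mathbf G-\mathbf T).$$
Then $\mathbf G_0=\mathbf T$ and $\mathrm d\mathbf W\,\mathbf X\,\mathrm d\mathbf W=-\mathcal S(\mathbf X)\mathrm dt$. Itô's formula, applied to $\mathbf G$ and to $\log\det\mathbf G^{-1}-\tau m$, gives

$$\mathrm d\mathbf G=-\mathbf G(\mathrm d\mathbf W+\mathbf U\,\mathrm dt)\mathbf G,\tag{9}$$

$$C-\bar C=\int_0^1\operatorname{Tr}\mathbf G\,\mathrm d\mathbf W+\frac12\int_0^1\operatorname{Tr}(\mathbf G-\mathbf T)\mathbf U\,\mathrm dt.\tag{10}$$

Put $g_k=\mathbf v_k^H\mathbf G\mathbf v_k>0$ and $u=m_0^{-1}\max_k|\operatorname{Tr}\mathbf D_k(\mathbf G-\mathbf T)|$. By (5),

$$\|\mathbf U\|\le u,\qquad|\operatorname{Tr}(\mathbf G-\mathbf T)\mathbf U|\le u\sum_k|g_k-g_k(0)|,\qquad\sum_kg_k(0)=2m_0.\tag{11}$$

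Let $\eta=(e^V/m)^{1/2}\le N_*^{-\varepsilon/2}$ and $\tau_0=1-t_0=(me^V)^{-1/2}$. Then
$$(m\tau_0)^{-1}=\tau_0e^V=\eta,\qquad\tau_0\ge1/N_*.$$

We first work on $[0,t_0]$. Stop all processes when $u$ reaches $1/\log N_*$ or some $g_k$ reaches $2g_k(0)$. Before that time, (7) yields

$$\|\mathbf G\|\le\frac1\tau,\quad|\mathbf G\mathbf v_k|^2=|\mathbf G^H\mathbf v_k|^2\le\frac{g_k}\tau,\quad\|\mathbf G\|_F^2\le\frac{4m}\tau,\quad\mathcal S(\mathbf G\mathbf P\mathbf G^H)\le\frac{\gamma}\tau\mathbf P,\tag{12}$$

where $\gamma=1+1/\log N_*$. Martingales are bounded through (6) and the exponential inequality of Appendix B. Applying it at dyadic values of $\tau$ makes each bound simultaneous in $t$.

**Lemma 2.** *Let $\mathbf Y$ have Hermitian diagonal blocks and satisfy $\mathrm d\mathbf Y=\mathbf G\mathcal S(\mathbf Y)\mathbf G^H\mathrm dt+\mathrm d\mathbf N$, with $\mathbf Y_0=\mathbf N_0=0$. If $\max_k|\operatorname{Tr}\mathbf D_k\mathbf N_t|\prec\Xi/\tau$ for all $t\le t_0$ up to the stopping time, then on the same interval*
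$$\|\mathcal S(\mathbf Y_t)\|\prec\frac\Xi{m\tau},\qquad\max_k|\operatorname{Tr}\mathbf D_k\mathbf Y_t|\prec\frac\Xi\tau .$$

*Proof.* By (5) and (12), $y=\|\mathcal S(\mathbf Y)\|_*$ satisfies
$$y(t)\le\frac{\Xi'}{m\tau_t}+\int_0^t\frac{\gamma\,y(s)}{\tau_s}\mathrm ds,\qquad\Xi'\prec\Xi.$$
Grönwall's inequality gives
$$y(t)\le\frac{\Xi'}{m\tau_t}+\int_0^t\frac{\gamma\,\Xi'}{m\tau_s^2}\Big(\frac{\tau_s}{\tau_t}\Big)^{\gamma}\mathrm ds\le\frac{K\Xi'\log N_*}{m\tau_t},$$
because $(\tau_s/\tau_t)^{\gamma-1}\le e$. For the second bound, integrate the equation against $\mathbf D_k$ and use $\|\mathbf G\|_F^2\le4m/\tau$. ∎

By (7), (9) and $\mathcal S(\mathbf X\mathbf J)=-\mathcal S(\mathbf X)\mathbf J$, Lemma 2 applies to $\mathbf Y=(\mathbf G-\mathbf T)\mathbf J$ with $\mathrm d\mathbf N=-\mathbf G\,\mathrm d\mathbf W\,\mathbf G\mathbf J$. The quadratic variation of $\operatorname{Tr}\mathbf D_k\mathbf N$ has rate at most $K\|\mathbf G\|^2\|\mathbf G\|_F^2/m\le K\tau^{-3}$. So we may take $\Xi=1$.

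Next, $\log g_k$ has quadratic variation rate at most $K/(m\tau^2)$ and drift of size at most $u/\tau+K/(m\tau^2)$. Consequently

$$u\prec(m\tau)^{-1},\qquad\log\frac{g_k}{g_k(0)}\prec(m\tau)^{-1/2}.\tag{13}$$

Both bounds are polynomially small, so outside a negligible event no stop occurs before $t_0$. By (11), the drift in (10) contributes $\prec\int_0^{t_0}m^{-1/2}\tau^{-3/2}\mathrm dt\le2\eta^{1/2}$ on $[0,t_0]$.

### C. Step 2: Evaluation of the Asymptotic Variance

Fix $s\le t_0$ and a block-diagonal Hermitian $\mathbf D$ with $\|\mathbf D\|\le\kappa$. For $t\le s$ set
$$\mathbf B_t=(1-t\mathcal B)(1-s\mathcal B)^{-1}\mathbf D=\mathbf D+(s-t)\mathcal B(1-s\mathcal B)^{-1}\mathbf D .$$
Then $\|\mathbf B_t\|\le K\tau_t/\tau_s$, so $\|\mathbf G_t\mathbf B_t\|\le K/\tau_s$. Also $\dot{\mathbf B}_t=-\mathcal S(\mathbf T\mathbf B_0\mathbf T^H)$.

By (9), $\mathbf Y=\mathbf G\mathbf B_t\mathbf G^H-\mathbf T\mathbf B_0\mathbf T^H$ satisfies the equation of Lemma 2, where $\mathrm d\mathbf N$ is
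$$-\mathbf G(\mathrm d\mathbf W+\mathbf U\,\mathrm dt)\mathbf G\mathbf B_t\mathbf G^H$$
plus its adjoint. The process $\operatorname{Tr}\mathbf D_k\mathbf N$ has quadratic variation rate at most $K\tau_s^{-2}\tau^{-3}$. By (13) its drift is $\prec\tau_s^{-1}\tau^{-2}$. So $\Xi=1/\tau_s$ and $\|\mathcal S(\mathbf Y)\|\prec(m\tau_s\tau)^{-1}$.

It follows from (12) that $\mathbf v_k^H\mathbf Y\mathbf v_k$ has drift $\prec g_k(0)/(m\tau_s\tau^2)$ and quadratic variation rate at most $Kg_k(0)^2/(m\tau_s^2\tau^2)$. At $t=s$ we obtain

$$\mathbf v_k^H\big(\mathbf G_s\mathbf D\mathbf G_s^H-\mathbf T[(1-s\mathcal B)^{-1}\mathbf D]\mathbf T^H\big)\mathbf v_k\prec g_k(0)\,m^{-1/2}\tau_s^{-3/2}.\tag{14}$$

Let $q_s$ be the quadratic variation rate of the stochastic integral in (10). Take $\mathbf D=\mathbf D_k$ in (14) and sum over $k$. By (6) and (8),
$$q_s-\bar q_s\prec m^{-1/2}\tau_s^{-3/2},\qquad\bar q_s=\operatorname{Tr}(1-s\mathcal B)^{-1}\mathcal B .$$
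This holds for each fixed $s$. Both rates are $O(N_*)$ before the stopping time, so Fubini's theorem and Markov's inequality allow integration over $s$. We have $\int_0^1\bar q_s\mathrm ds=V$, and $\int_{t_0}^1\bar q_s\mathrm ds\le K\eta$ by (8) and Lemma 1. Hence

$$\int_0^{t_0}q_s\,\mathrm ds-V\prec\eta^{1/2}.\tag{15}$$

Finally take $\mathbf D=\mathbf I$ and $s=t_0$ in (14), and sum over $k$. The deterministic part is at most $Kme^V=K\eta m/\tau_0$, so

$$\|\mathbf G_{t_0}\|_F^2\prec\Gamma:=\eta^{1/2}m/\tau_0.\tag{16}$$

### D. Step 3: The End of the Flow

Condition on the path up to $t_0$, assuming the bounds above. Put $h_k=|\mathbf G^H\mathbf v_k|^2$ and stop when some $h_k$ reaches $2h_k(t_0)$. Until then $\|\mathbf G\|^2\le\|\mathbf G\|_F^2=\sum_kh_k\prec\Gamma$. We use
$$\Gamma\tau_0/m=\eta^{1/2},\qquad\Gamma(\tau_0/m)^{1/2}=m\eta,\qquad\tau_0\Gamma^{1/2}=\eta^{-1/4}.$$

On $[t_0,1]$ the martingale part of $m_0^{-1}\operatorname{Tr}\mathbf D_k\mathbf G$ is $\prec m^{-1}\Gamma(\tau_0/m)^{1/2}=\eta$. Its drift integrates to $\prec\eta^{1/2}\sup u$. Since $u(t_0)\prec\eta$, we get $\sup u\prec\eta$.

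By (9), $\log h_k$ has drift of size at most $Ku\|\mathbf G\|+K\|\mathbf G\|_F^2/m$ and quadratic variation rate at most $K\|\mathbf G\|^2/m$. Its total change is $\prec\eta^{3/4}+\eta^{1/2}+\eta^{1/4}$. So again no stop occurs outside a negligible event.

Similarly, $g_k-g_k(t_0)\prec h_k(t_0)\big((\tau_0/m)^{1/2}+\tau_0\eta\big)$. Together with (13), this gives $\sum_k|g_k-g_k(0)|\prec m\eta^{1/2}$. By (11), the drift in (10) contributes $\prec\tau_0\eta\cdot m\eta^{1/2}=\eta^{1/2}$ on $[t_0,1]$. By (6), $\int_{t_0}^1q_s\mathrm ds\prec\eta^{1/2}$.

Thus $C-\bar C$ differs by $\prec\eta^{1/2}$ from the final value of a real continuous martingale, whose quadratic variation differs from $V$ by $\prec\eta^{1/2}$. Write this martingale as a time change of a Brownian motion $B$ and set $\xi=B(V)$. The oscillation of $B$ near time $V$ gives $C-\bar C-\xi\prec\eta^{1/4}$. ∎

## V. Proof of Theorem 2

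We return to the original coordinates. Call a function $\phi$ *regular* if it vanishes outside $\mathcal D$ and satisfies $|\phi|\le K$ and $|\nabla\phi|\le Kw$ in $\mathcal D$. The function $\mathbb 1_{\mathcal D}/w$ is regular. Define
$$\Omega(s)=\frac{2L}{\pi^2}\int_0^{\log L}\Big(s+\frac x2\Big)^2\mathrm dx,\qquad\mathsf e=L\log^{5/2}L,$$
$$\mathcal F(a,\tilde a)=\log\det\begin{pmatrix}I+\mathsf M[wa]&A\\-A^H&I+\mathsf M[w\tilde a]\end{pmatrix}.$$
The next two lemmas are proved in Appendix A.

**Lemma 3.** *Let $f=(s+\log w)\mathbb 1_{\mathcal D}+\phi$, with $-K\le s\le K\log L$ and $\phi$ real and regular. For the exact model, uniformly,*
$$\log\det\mathsf M[e^f]=n^2\!\int f+\Omega(s)+O(\mathsf e).$$

**Lemma 4.** *Assume B.1 and B.3. If $a/\sqrt\rho$ and $\tilde a/\sqrt\rho$ are regular and at least $c$ in $\mathcal D$, then*
$$\mathcal F(a,\tilde a)-\mathcal F^F(a,\tilde a)=2\Omega(\tfrac12\log\rho)+O(\mathsf e).$$

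### A. Step 1: Size of the Solution

This step applies to both models. Let $\mathsf R=\mathsf M[w]$ and $\psi(s)=\log\det(I+e^s\mathsf R)$. For the exact model, Lemma 3 gives

$$\psi(s)=\psi_0(s)+\Omega(s)+O(\mathsf e),\qquad\psi_0(s)=n^2\!\int\log(1+e^sw).\tag{17}$$

We need three facts.

1. $\operatorname{Tr}\mathsf R\le n^2\int w=2n_0$.
2. At least $(1-o(1))n_0$ eigenvalues of $\mathsf R$ exceed $1-o(1)$. For the Fourier model, count interior cells. For the exact model, $\mathsf R\ge\mathsf M[\mathbb 1_{\mathcal D}]$. The latter has spectrum in $[0,1]$, trace $n_0$ and, by Parseval's identity, squared Frobenius norm $(1-o(1))n_0$.
3. $\operatorname{Tr}\mu\mathsf R(I+\mu\mathsf R)^{-1}\le Kn_0$ for $\mu\le2\rho$. For the Fourier model this is a dimension count. For the exact model use (17) and $\psi'(s)\le\psi(s+1)-\psi(s)$ at $s=\log2\rho$.

Put $x_*(k)=w(k)e_k^HTe_k$ and $\tilde x_*(k)=w(k)e_k^H\tilde Te_k$. Let $\mathsf b$ be the integral operator on $\mathcal D$ with kernel $\rho b/n_0$. Then
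$$P=\mathsf M[wa_*],\quad a_*=\mathsf b\tilde x_*,\qquad\tilde P=\mathsf M[w\tilde a_*],\quad\tilde a_*=\mathsf b^Tx_*.$$
Let $\mu=(\rho/n_0)\operatorname{Tr}\mathsf R\tilde T$ and $\tilde\mu=(\rho/n_0)\operatorname{Tr}\mathsf RT$. Both are at most $2\rho$, and $\mu\le a_*\le\kappa\mu$, $\tilde\mu\le\tilde a_*\le\kappa\tilde\mu$. Set $y=\mu\tilde\mu/\rho$, so that $yn_0=\mu\operatorname{Tr}\mathsf RT\asymp m$.

We have $T=(I+Y)^{-1}$ with $Y=P+A(I+\tilde P)^{-1}A^H$, and likewise $\tilde T=(I+\tilde Y)^{-1}$. The Cauchy–Schwarz inequality gives $\|\mathsf R^{-1/2}A\mathsf R^{-1/2}\|\le\chi_0\sqrt\rho$. Hence

$$\mu\mathsf R\le P\le Y\le\mu(\kappa+\chi_0^2/y)\mathsf R,\tag{18}$$

and the same holds with tildes on $\mu$, $P$ and $Y$. Fact 3 now gives $y\le K$. We claim that $y\ge c$.

Suppose that $\chi_0<1$, and by symmetry that $\mu\ge\tilde\mu$. Insert the upper bound (18) and Fact 2 into $yn_0=\mu\operatorname{Tr}\mathsf RT$. This gives
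$$y/\mu+\kappa y+\chi_0^2\ge1-o(1).$$
Since $y/\mu\le\sqrt{y/\rho}$, the claim follows.

Suppose instead that $\beta=0$. Then $P$ and $A$ have trace norm $O(n_0)$. So $Y\le P+AA^H$ has at most $n_0/4$ eigenvalues above a large constant. Fact 2 gives $\operatorname{Tr}\mathsf RT\ge cn_0$, and the same holds for $\tilde T$. Again $y\ge c$.

Since $A$ is square, $\operatorname{Tr}T(I+P)=\operatorname{Tr}\tilde T(I+\tilde P)$. Indeed, both equal $\operatorname{Tr}(I+\hat A\hat A^H)^{-1}$, where $\hat A=(I+P)^{-1/2}A(I+\tilde P)^{-1/2}$. Subtracting $m$ and using (18),
$$\operatorname{Tr}(I+K\mu\mathsf R)^{-1}\le\operatorname{Tr}T=\operatorname{Tr}\tilde T\le\operatorname{Tr}(I+\tilde\mu\mathsf R)^{-1}.$$
So $\tilde\mu\le K\mu$, and symmetrically $\mu\le K\tilde\mu$. We conclude that

$$a_*\asymp\tilde a_*\asymp\sqrt\rho,\qquad P\asymp Y\asymp\tilde P\asymp\tilde Y\asymp\sqrt\rho\,\mathsf R,\qquad m\asymp n_0.\tag{19}$$

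### B. Step 2: The Variance and the CLT

The trace $\operatorname{Tr}(PT)^2$ is monotone in both $P$ and $T$. So (19) and Fact 2 give $\alpha\ge c$.

Let $s=\frac12\log\rho$ and note that $\psi''(s)=\operatorname{Tr}e^s\mathsf R(I+e^s\mathsf R)^{-2}$. By (19), the ordered eigenvalues of $Y$ and $e^s\mathsf R$ are comparable. Therefore
$$\operatorname{Tr}PT^2\asymp\operatorname{Tr}Y(I+Y)^{-2}\asymp\psi''(s).$$
The upper right block of $\mathbf T$ is $F=-(I+P)^{-1}A\tilde T$, and
$$\operatorname{Tr}PFF^H\le\operatorname{Tr}\tilde T\tilde Y\tilde T\le K\psi''(s).$$
The transmit side is symmetric. Thus $\nu\asymp\psi''(s)$, and Lemma 1 gives, for both models,

$$me^{-V}\asymp\psi''(s),\qquad V\ge c.\tag{20}$$

*Exact model.* Fix $\epsilon>0$ and let $h=\epsilon\log L$. Since $|\psi'''|\le\psi''$,
$$\psi(s+2h)-2\psi(s+h)+\psi(s)=h^2L^{O(\epsilon)}\psi''(s).$$
Evaluate the left side by (17). We have $\psi_0''(s')\asymp n_0e^{-s'}$ for $s'\ge-K$. The second difference of $\Omega$ is $4\pi^{-2}h^2L\log L$, which dominates $\mathsf e$. As $\epsilon$ is arbitrary,
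$$\psi''(s)=L^{\max\{2-\beta/2,\,1\}+o(1)}.$$
With (20), this proves the formula for $V$ and verifies A.2. Theorem 1 now gives the CLT.

Since $0\le C\le\operatorname{Tr}HH^H$, the fourth moment of $C-\bar C-\xi$ is polynomially bounded in $L$. Theorem 1 then yields $\mathbb E|C-\bar C-\xi|^2\le L^{-c}$ for large $L$. As $V=O(\log L)$, part (a) follows.

*Fourier model.* Here $\psi''(s)=\sum_j\sqrt\rho\,w_j/(1+\sqrt\rho\,w_j)^2$, where $w_j$ is the average of $w$ over cell $j$. Interior cells contribute $\asymp n_0/\sqrt\rho$. In particular, $V^F=O(\log L)$ for every $\beta$.

For boundary cells, measure lengths in cell units, so that $\mathcal D$ has radius $L$. The point of such a cell nearest the origin is a vertex $p\in\mathbb Z^2$. Let $g=L^2-|p|^2>0$. The cell contains a quarter disk of radius $g/(4L)$ on which $w\ge L/\sqrt g$. Hence $w_j\ge cg^{3/2}/L$. Distinct values of $g$ differ by integers, and each occurs $L^{o(1)}$ times (Appendix B). So boundary cells contribute at most
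$$L^{o(1)}\Big(1+\sum_{i\ge1}\frac L{\sqrt\rho\,i^{3/2}}\Big).$$
For $\beta\le4$ we get $\psi''(s)=L^{2-\beta/2+o(1)}$, which proves (b).

### C. Step 3: The Mean

For either model and nonnegative integrable $x,\tilde x$, let
$$\Psi(x,\tilde x)=\mathcal F(\mathsf b\tilde x,\mathsf b^Tx)-\int x\,\mathsf b\tilde x,$$
so that $\bar C=\Psi(x_*,\tilde x_*)$. We claim that for all $x$ and all nonzero $\tilde x$,

$$\Psi(x,\tilde x_*)\le\bar C\le\Psi\Big(\frac{x_*a_*}{\mathsf b\tilde x},\ \tilde x\Big).\tag{21}$$

By the Schur complement formula, $\mathcal F(a_*,\cdot)$ is concave with gradient $\tilde x_*$ at $\tilde a_*$. This gives the first inequality.

For the second, we use that $\mathcal F$ is jointly convex in $(\log a,\log\tilde a)$. To see this, factor $\mathrm{diag}(\mathsf M[wa],\mathsf M[w\tilde a])=\mathbf E\mathbf E^H$, where $\mathbf E$ has the padded columns $\sqrt{wa}\,e_k$ and $\sqrt{w\tilde a}\,e_k$. Let $\mathcal K=\mathbf E^H(\mathbf I+\mathbf A+\mathbf E\mathbf E^H)^{-1}\mathbf E$. By (7), $\mathcal K\mathcal K^H\le\frac12(\mathcal K+\mathcal K^H)$. The second derivative in a bounded real direction $\zeta$ is therefore
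$$\operatorname{Tr}\zeta^2\mathcal K-\operatorname{Tr}(\zeta\mathcal K)^2\ge\operatorname{Tr}\zeta^2\mathcal K-\|\zeta\mathcal K\|_F^2\ge0.$$

Now put $a=\mathsf b\tilde x$, $x=x_*a_*/a$ and $\tilde a=\mathsf b^Tx$. Convexity gives
$$\mathcal F(a,\tilde a)-\mathcal F(a_*,\tilde a_*)\ge\int x_*a_*\log\frac a{a_*}+\int\tilde x_*\tilde a_*\log\frac{\tilde a}{\tilde a_*}.$$
By Jensen's inequality, $\tilde a_*\log(\tilde a/\tilde a_*)\ge\mathsf b^T\big(x_*\log(a_*/a)\big)$. So the right side is nonnegative. Since $\int xa=m$, this proves (21).

Number the two models 1 and 2, in either order. Choose $\tilde x=\tilde x_*^{(1)}$ and $x=x_*^{(2)}a_*^{(2)}/a_*^{(1)}$. Then (21) gives
$$\bar C^{(1)}-\bar C^{(2)}\ge(\mathcal F^{(1)}-\mathcal F^{(2)})(\mathsf b\tilde x,\mathsf b^Tx).$$
By (19) and B.3, these arguments satisfy the hypotheses of Lemma 4. Using both orders,
$$\bar C-\bar C^F=2\Omega(\tfrac12\log\rho)+O(\mathsf e)=\frac{L\log^3L}{\pi^2}\int_0^1(\beta+x)^2\mathrm dx+O(\mathsf e).$$
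Together with (a), this proves (c). ∎

*Proof of Proposition 1.* The coupling of Theorem 1 has polynomially small error and $c\le V\le K\log L$. This gives the first two statements. Under B.3 the gap $\bar C-\bar C^F$ has order $L\log^3L$, while both variances are $O(\log L)$. The last two statements follow from the same coupling and the Gaussian tail bound. ∎

## VI. Conclusion and Future Works

Under B.1–B.3, the MI of the exact holographic channel is asymptotically Gaussian with mean and variance given by (3)–(4). The Fourier series underestimates the mean by a perimeter term that is far larger than the fluctuations. For $2<\beta\le4$ it also overestimates the variance by the factor $\beta/2$. The expansions in Theorem 2(b)–(c) involve powers of $\log L$ and may converge slowly, so (3)–(4) are the expressions to evaluate for a given array.

We have not treated dominant LoS at growing SNR, or mutual coupling. Spectral factors that vanish or concentrate as $L$ grows, such as the narrow Gaussian kernel simulated in [1], also remain open. The explicit asymptotics were proved only for identical square arrays.

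## Appendix A: Proofs of Lemmas 3 and 4

### A. Polynomial Symbols

For a real function $f$ on the torus, let $\mathcal E_i(f)=\frac12\sum_p|p_i||\hat f_p|^2$ and $\mathcal E=\mathcal E_1+\mathcal E_2$. We need a two-dimensional strong Szegő theorem that allows $e^f$ to vary by a power of $n$.

**Lemma 5.** *Let $f$ be a real trigonometric polynomial of degree at most $\ell=\lfloor n/\log^{3/2}n\rfloor$ in each variable, with $|f|\le K\log n$. For the exact model,*
$$\log\det\mathsf M[e^f]=n^2\hat f_0+n\big(1+O(\log^{-1/2}n)\big)\mathcal E(f)+o(1).$$

*Proof.* Truncate the exponential series at order $K'\log n$. This approximates $e^{\pm f}$, with relative error $n^{-10}$, by trigonometric polynomials of degree at most $r=O(n\log^{-1/2}n)$.

*Lower bound.* Let $F(x,y)$ be the log-determinant of the Toeplitz matrix with symbol $e^f$ on an $x\times y$ grid. By Koteljanskii's inequality and stationarity, $F$ is concave in $x$. Each increment is therefore at least the limiting slope, which the block Szegő theorem identifies:
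$$F(x+1,y)-F(x,y)\ge\int\log D_y\big(f(k_1,\cdot)\big)\,\mathrm dk_1 .$$
Here $D_y(g)$ is the $y\times y$ Toeplitz determinant with symbol $e^g$.

By Appendix B, the right side is at least $y\hat f_0$. For $y\ge r$ it is at least $y\hat f_0+\mathcal E_2-O(n^{-5})$. Indeed, replace $e^{-f}$ by its polynomial approximation, for which the strong Szegő limit is attained at $y=r$. This changes $f$ by $O(n^{-10})$, and we keep only the frequencies up to $\ell$ in the limit.

The same bounds hold with the variables exchanged. Summing along the staircase from $(0,0)$ to $(n,n)$ gives

$$\log\det\mathsf M[e^{\pm f}]\ge\pm n^2\hat f_0+(n-r)\mathcal E-o(1).\tag{22}$$

*Upper bound.* Let $Q_\pm$ be the circulant matrices on $(\mathbb Z/2n)^2$ with eigenvalues $e^{\pm f(k)}$, $k\in\frac\pi n\mathbb Z^2$. They are inverse to each other, and $\log\det Q_+=4n^2\hat f_0$.

Averaging over this grid integrates polynomials of degree below $2n$ exactly. So the restriction of $Q_\pm$ to an $n\times n$ square equals $\mathsf M[e^{\pm f}]$ up to a factor $1+O(n^{-10})$ in the semidefinite order. Likewise, a Fourier transform splits the restriction of $Q_+$ to the strip $\{1\le p_i\le n\}$ into $2n$ one-dimensional Toeplitz matrices, up to the same factor. By the strong Szegő bound, its log-determinant is at most $2n^2\hat f_0+2n\mathcal E_i+o(1)$.

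The two strips intersect in a square, and the complement of their union is also a square. By Jacobi's identity, the union has log-determinant $4n^2\hat f_0+\log\det\mathsf M[e^{-f}]+o(1)$. Koteljanskii's inequality gives
$$\log\det\mathsf M[e^f]+\log\det\mathsf M[e^{-f}]\le2n\mathcal E+o(1).$$
Subtracting (22) for $-f$ completes the proof. ∎

### B. Proof of Lemma 3

Let $d(k)$ be the distance from $k$ to $\partial\mathcal D$. Then $w\asymp d^{-1/2}$ in $\mathcal D$, and $|\nabla f|\le K/d$ off the circle.

*Truncation.* Put $\bar f=\min\{f,K_1\log n\}$. Since $w^{3/2}$ is integrable, a large $K_1$ makes $\int(e^f-e^{\bar f})\le n^{-3}$. As $e^{\bar f}\ge c$, replacing $f$ by $\bar f$ changes the log-determinant and $n^2\int f$ by $o(1)$. Also $\|f-\bar f\|_2^2=O(n^{-3})$.

*Polynomial envelopes.* Let
$$\omega=\frac{\log n}{(1+\ell d)^2}+\frac1{1+\ell d},\qquad\text{so that}\qquad\int\omega\le\frac{K\log n}\ell.$$
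Treating $|h|\le d(k)/2$ and $|h|>d(k)/2$ separately shows that
$$|\bar f(k+h)-\bar f(k)|\le K\omega(k)(1+\ell|h|)^2.$$
The ratio $\omega(k+h)/\omega(k)$ lies between $(1+\ell|h|)^{-2}$ and $(1+\ell|h|)^2$.

Let $J$ be the product Jackson kernel of degree at most $\ell$. It is nonnegative, has integral one, and satisfies $\int(1+\ell|h|)^2J\le K$. Hence $|\bar f*J-\bar f|\le K\omega$ and $\omega*J\asymp\omega$. For large $K_2$, the polynomials $f_\pm=(\bar f\pm K_2\omega)*J$ satisfy
$$f_-\le\bar f\le f_+,\quad|f_\pm|\le K\log n,\quad n^2\!\int(f_+-f_-)=O(\mathsf e),\quad\|f_\pm-f\|_2^2\le\frac{K\log^2n}\ell .$$
By monotonicity and Lemma 5, it remains to show that $n\mathcal E(f_\pm)=\Omega(s)+O(\mathsf e)$.

*The boundary coefficient.* Let $\nabla_h$ be the difference with step $h$ in direction $i$. Parseval's identity gives
$$2\pi\mathcal E_i(f_\pm)=\int_0^\infty\|\nabla_hf_\pm\|_2^2\,\frac{\mathrm dh}{h^2}.$$
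For $h$ below a small constant $h_0$, write
$$f=\big(s+\tfrac12\log\tfrac1h\big)\mathbb 1_{\mathcal D}+g_h .$$
On $\{d\le3h\}$ we have $|g_h|\le K(1+|\log(d/h)|)$. On $\{d>2h\}$ we have $|\nabla_hg_h|\le Kh/d$. So $\|\nabla_hg_h\|_2^2\le Kh$. Moreover, $\|\nabla_h\mathbb 1_{\mathcal D}\|_2^2=\vartheta h/\pi^2+O(h^3)$.

The range $h>h_0$ contributes $O(\log^2n)$ to the integral. Because $f_\pm$ has degree at most $\ell$, the range $h<1/\ell$ contributes at most $K\ell\|\nabla_{1/\ell}f_\pm\|_2^2=O(\log^2n)$. On $[1/\ell,h_0]$, replace $f_\pm$ by $f$ and use the triangle inequality in $L^2(\mathrm dh/h^2)$. We obtain
$$\sqrt{2\pi\mathcal E_i(f_\pm)}=\Big(\frac\vartheta{\pi^2}\int_0^{\log\ell}\Big(s+\frac x2\Big)^2\mathrm dx\Big)^{1/2}+O(\log n).$$
Square this and sum over $i$. The relations $n\vartheta=2\pi L$ and $\log\ell=\log L+O(\log\log L)$ finish the proof. ∎

### C. Proof of Lemma 4

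Let
$$\mathcal I=n^2\int\log\big[(1+wa)(1+w\tilde a)+\rho w^2|\chi|^2\big].$$

*Fourier model.* Here $\mathcal F^F$ is a sum of $2\times2$ log-determinants, one per retained cell. A cell at distance $d\ge1/n$ from the circle differs from its share of $\mathcal I$ by $O(1/(nd))$. Each of the other $O(L)$ cells contributes $O(\log L)$ to either side. So $\mathcal F^F=\mathcal I+O(L\log L)$.

*Exact model.* We use a compression argument in the spirit of Laptev and Safarov [18]. Let $f_0=\log(1+\sqrt\rho\,w)$, and let $\Pi$ be the orthogonal projection in $L^2$ onto the functions $k\mapsto e^{f_0(k)/2}e_k^Hz$, $z\in\mathbb C^{n^2}$. For bounded $\sigma$,
$$\det\mathsf M[e^{f_0}\sigma]=\det\mathsf M[e^{f_0}]\,\det(\Pi\sigma\Pi),$$
where the last determinant is taken on the range of $\Pi$.

Let $\phi$ be real and regular. A random variable with $|X|\le K$ satisfies $\log\mathbb Ee^X\ge\mathbb EX+c\operatorname{Var}X$. Apply this to $\pm\phi$ under the squared modulus of each normalized eigenfunction of $\Pi e^{\pm\phi}\Pi$, and sum. With Lemma 3,
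$$\pm\operatorname{Tr}\Pi\phi+c\|(1-\Pi)\phi\Pi\|_F^2\le\log\det(\Pi e^{\pm\phi}\Pi)=\pm n^2\!\int\phi+O(\mathsf e).$$
The two signs together give, for every regular $\phi$, real or complex,

$$\operatorname{Tr}\Pi\phi=n^2\!\int\phi+O(\mathsf e),\qquad\|(1-\Pi)\phi\Pi\|_F^2=O(\mathsf e).\tag{23}$$

Let $\Pi$ act componentwise, and put
$$\Sigma=e^{-f_0}\begin{pmatrix}1+wa&\sqrt\rho\,w\chi\\-\sqrt\rho\,w\bar\chi&1+w\tilde a\end{pmatrix},\qquad\Sigma_t=I+t(\Sigma-I),\qquad\Lambda_t=\Sigma_t^{-1}(\Sigma-I).$$
For $t\in[0,1]$ the Hermitian part of $\Sigma_t$ is at least $c$, and the entries of $\Sigma-I$ and $\Lambda_t$ are regular. We have
$$\frac{\mathrm d}{\mathrm dt}\log\det(\Pi\Sigma_t\Pi)=\operatorname{Tr}\Pi\Lambda_t+\operatorname{Tr}(\Pi\Sigma_t\Pi)^{-1}\Pi\Sigma_t(1-\Pi)\Lambda_t\Pi .$$
By (23), the right side equals $n^2\frac{\mathrm d}{\mathrm dt}\int\log\det\Sigma_t+O(\mathsf e)$. Integrating over $t$ and applying Lemma 3 to $f_0$,
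$$\mathcal F=2\log\det\mathsf M[e^{f_0}]+\log\det(\Pi\Sigma\Pi)=\mathcal I+2\Omega(\tfrac12\log\rho)+O(\mathsf e).\qquad∎$$

## Appendix B: Useful Results

*1. Matrix fixed points [15].* If $\mathcal S$ preserves positivity and $\mathbf X$ has positive definite Hermitian part, then $\mathbf T=(\mathbf X+\mathcal S(\mathbf T))^{-1}$ has exactly one solution with positive definite Hermitian part.

*2. Continuous martingales [19].* A complex continuous local martingale that starts at zero and has quadratic variation at most $\sigma^2$ exceeds $x\sigma$ in modulus at some time with probability at most $4e^{-x^2/4}$. A real one is, on an extended space, a Brownian motion evaluated at its quadratic variation.

*3. Quadrature (Richter's theorem; see [20]).* The integral of an integrable $\mathbb R^j$-valued function over a finite measure is a nonnegative combination of at most $j+1$ of its values.

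*4. Principal minors [21].* For $Q>0$ and index sets $S,S'$, Koteljanskii's inequality states that $\det Q[S\cup S']\det Q[S\cap S']\le\det Q[S]\det Q[S']$. Jacobi's identity states that $\det Q[S]=\det Q\cdot\det Q^{-1}[S^c]$.

*5. Szegő theorems [22], [23].* For a smooth real $g$ on the circle, $\log D_y(g)-y\hat g_0$ is nondecreasing in $y$, starts at $0$, and tends to $\sum_{j>0}j|\hat g_j|^2$. It is constant for $y\ge r$ if $e^{-g}$ is a trigonometric polynomial of degree at most $r$. For a continuous positive definite matrix symbol, the block Toeplitz log-determinant divided by the number of blocks tends to the mean log-determinant of the symbol.

*6. Sums of two squares [24].* An integer $j\le L^2$ has at most $L^{o(1)}$ representations $j=p_1^2+p_2^2$.
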